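# Population Inference from Epidemiologic Cohorts Without Harmonized Covariates

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Propensity-score (PS) methods reweight a volunteer cohort until its covariates agree with those of a reference survey. They require both studies to record the covariates on the same scales, because otherwise a difference in measurement is read as selection. We show that this requirement can be removed without a validation sample, linked records or an anchor variable. Each of $p$ continuous covariates may pass through its own unknown increasing distortion, and the log participation rate may be an unknown function with interactions of any order below $p$. For populations with bounded dependence, we give a necessary and sufficient condition for identifying the distortions and the participation rates together. For almost every population, identification holds even when the cohort covers an unknown subpopulation. We then determine exactly which smooth outcomes allow root-$n$ estimation, and construct rank-based pseudo-weights and an efficient estimator.

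Keywords: Nonprobability cohorts, data harmonization, propensity score weighting, identification, semiparametric efficiency.

# 1 INTRODUCTION

Volunteer cohorts can support population inference when they are paired with a probability survey. Weighting methods invert an estimated participation rate (Valliant and Dever, 2011; Chen, Li, and Wu, 2020), and matching methods pass survey weights to similar cohort members (Wang et al., 2020a). Wang et al. (2020b) placed both in one framework, with a log-linear participation rate and a weak exchangeability assumption. They named two serious problems that lie outside that framework: data harmonization and misaligned target populations. The first arose even in their comparison of two closely related national surveys, where education and health status were collected differently.

Harmonization is difficult because selection and measurement can have the same effect on a covariate. If reported body mass is lower in the cohort than in the survey, the volunteers may be leaner, or the cohort questionnaire may elicit lower reports. The first explanation calls for reweighting and the second for rescaling. Either can account for any difference between the marginal distributions.

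Existing remedies bring in more information. Mixed-mode studies use a comparable single-mode survey or a re-interview (Vannieuwenhuyze, Loosveldt, and Molenberghs, 2010; Schouten et al., 2013). Corrections for error-prone variables use a known error law (McCaffrey, Lockwood, and Setodji, 2013), external replicates (Zhao, Liu, and Wang, 2026) or an audit sample (Farahi and Vashistha, 2026). Carroll, Chen, and Hu (2010) and Sen and Lahiri (2024) observe the outcome in both samples. The closest work we know is Zhang et al. (2013), who align two samples by combining reweighting on a class label with location-scale changes of the features. To our knowledge, no earlier result leaves both the reweighting and the rescaling of every covariate nonparametric.

In this paper, we show that the dependence among the covariates separates the two. Theorem 1 gives the exact condition for identification, and two covariates can be enough. Theorem 2 treats unknown scales and unknown coverage together. Theorem 3 adds random measurement error to the model of Wang et al. (2020b). Theorem 4 gives the exact condition for root-$n$ estimation and attains the efficiency bound.

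Several ingredients are classical. Odds ratios are unchanged by marginal reweighting (Mosteller, 1968; Holland and Wang, 1987), and mixed cumulants are unchanged by independent errors (see Bonhomme and Robin, 2009). The link between root-$n$ estimability and the range of an adjoint operator is due to van der Vaart (1991). Segers, van den Akker, and Werker (2014) used orthogonality to the margins for efficient rank-based estimation of copulas.

# 2 BASIC SETTING

The finite population is an independent sample of size $N$ from a superpopulation. Each individual has a bounded outcome $y$ and covariates $x=(x_1,\dots,x_p)$, $p\ge2$, expressed on the scales of the survey. The law $Q$ of $x$ has a continuous positive density $q$ on a product of open intervals. After a smooth change of each scale, we take this set to be $(0,1)^p$. Write $\ell=\log q$ and $m(x)=E(y\mid x)$. The target is $\mu=E_Q\,m(x)$, which differs from the finite population mean by $O_p(N^{-1/2})$.

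The survey $s_s$, of size $n_s$, records $x_i$ and a sample weight $d_i$. Its selection is independent of $y$ given $x$. It estimates $Q$ by $\hat Q$, which puts mass $d_i/\sum_{s_s}d_{i'}$ at $x_i$. The cohort $s_c$, of size $n=n_c$, records $y_i$ and its own version $z_i$ of the covariates.

Let $V_r$ be the space of finite sums of continuous functions that each depend on at most $r$ coordinates. We fix $r\ge1$ and assume the following.

**A1**. Given $x$, participation in the cohort is independent of $y$.

**A2**. The density of $x$ in the cohort is $\pi q$, where $\log\pi\in V_r$.

**A3**. The cohort records $z=\phi(x)=(\phi_1(x_1),\dots,\phi_p(x_p))$, where each $\phi_j$ is continuous and strictly increasing.

Here $\pi$ is the participation rate divided by its population average. All of $q$, $m$, $\pi$ and $\phi$ are unknown. Model (4.2) of Wang et al. (2020b) is the case in which $\phi$ is the identity and $\log\pi$ is linear in known terms. A quantity is *identified* if it is determined by $Q$ and the cohort law of $(z,y)$.

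# 3 CONFOUNDING OF SELECTION WITH MEASUREMENT

A method that takes $z$ for $x$ and balances it perfectly estimates $E_Q\,m\{\phi^{-1}(x)\}$ instead of $\mu$. The following examples show that the data can sometimes repair this error and sometimes cannot.

*Simple Examples*

1. Inseparable Case

Let $x\sim N(0,\Sigma)$, $\pi\propto\exp(\beta^Tx)$ and $z=x+\tau$, and let $y=\mu+\theta^Tx$ plus independent noise. Then $z\sim N(\Sigma\beta+\tau,\Sigma)$ in the cohort. The log-linear PS model fits exactly and every balance diagnostic is satisfied, yet the weighted mean converges to $\mu-\theta^T\tau$. The data determine only $\Sigma\beta+\tau$ and $\mu-\theta^T\tau$, so no method can remove the bias.

2. Separable Case

Let $q\propto\exp(x_1x_2)$ on the unit square, with $r=1$ and $\phi$ smooth. The cohort density of $z$ is $q\{\phi^{-1}(z)\}$ times one factor for each coordinate. These factors cancel from odds ratios. Hence the log odds ratio over the rectangle from the lower corner of the support to $z$ equals $x_1x_2$. Moving $z_2$ to its upper limit gives $x_1$ as a function of $z_1$. This recovers $\phi$, and then $\pi$.

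# 4 IDENTIFICATION WITHOUT HARMONIZATION

## 4.1 A Necessary and Sufficient Condition

For a set $J$ of coordinates and two points $x,x'$, define the contrast

$$\Delta_Jf(x,x')=\sum_{K\subset J}(-1)^{|J\setminus K|}f(x'_K,x_{-K}).$$

For $|J|=2$, $\Delta_J\ell$ is a conditional log odds ratio. Call covariate $j$ *inert* on a nonempty open interval $I$ if $\Delta_J\ell(x,x')=0$ whenever $j\in J$, $|J|=r+1$ and $x_j,x_j'\in I$. For $r=1$, this means that the conditional law of the other covariates does not change as $x_j$ moves through $I$.

We use one bounded-dependence condition.

**A4**. The function $\ell$ is the sum of an element of $V_1$ and a function that is continuous on $[0,1]^p$.

Every continuous positive density on a closed box satisfies A4.

**Theorem 1.** *Under* **A1**–**A4**, *the pair $(\phi,\pi)$ is identified if and only if no covariate is inert on any interval. In that case, for every outcome,*

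$$\mu=E\left[y/\pi\{\phi^{-1}(z)\}\mid s_c\right]$$

*is identified. Otherwise $\mu$ is not identified for some bounded outcome (proof in Appendix A.1).*

If $r\ge p$, every covariate is inert. Some restriction on participation is therefore necessary. The theorem shows that excluding only the $p$-way interaction can be enough.

## 4.2 Unknown Scales Together with Unknown Coverage

Theorem 1 uses the fact that the two studies span the same ranges. For almost every population, neither this nor A4 is needed. We weaken A2 as follows.

**A2′**. The cohort density of $x$ is $\pi q$ on an unknown nonempty open set $S$ and zero elsewhere, where $\log\pi\in V_r$.

Let $\mathcal P$ be the finite-dimensional space of polynomials of degree at most 13 in each variable.

**Theorem 2.** *Let $r\le p-1$, and let $q_0$ be any density on $(0,1)^p$ with a locally Lipschitz logarithm. For Lebesgue-almost every $\psi\in\mathcal P$, the population $q\propto q_0e^{\psi}$ has the following property. Under* **A1**, **A2′** *and* **A3**, *for every $S$, $\pi$ and $\phi$, the cohort law of $(x,y)$ is identified. So are $S$ up to a null set, the coverage rate $Q(S)$, and $E(y\mid x\in S)$ (proof in Appendix A.2).*

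Thus the data reveal which part of the population the cohort represents, although no covariate is recorded on a common scale. The perturbation $\psi$ can be arbitrarily small.

## 4.3 Random Measurement Error

Under a log-linear participation rate, both studies may also measure with random error. Let $\xi$ denote the true covariates.

**Theorem 3.** *Suppose $\xi$ has a continuous positive density on $[0,1]^p$, and no coordinate of $\xi$ is independent of the rest. Let the participation rate given $(\xi,y)$ be proportional to $\exp(\beta^T\xi)$. Let the errors $e^{(s)}$ and $e^{(c)}$ have independent coordinates and be independent of $\xi$, $y$ and selection. Then $\mu$ is identified in each of the following models.*

*(a) The survey records $\xi+e^{(s)}$ and the cohort records $\phi(\xi+e^{(c)})$, with $\phi$ as in* **A3**. *Both errors are $N(0,\Sigma)$ for an unknown positive diagonal $\Sigma$.*

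*(b) The survey records $\lambda_j^{(s)}\xi_j+e_j^{(s)}$ and the cohort records $\lambda_j^{(c)}\xi_j+e_j^{(c)}$, with unknown positive slopes. The error laws are unknown, may differ between the studies, and have everywhere finite moment generating functions.*

*(Proof in Appendix A.3.)*

# 5 PSEUDO-WEIGHTS AND ROOT-$n$ INFERENCE

We return to A1–A3 and add regularity conditions. *Smooth* means infinitely differentiable on the closed cube. No smoothness of $\phi$ is required.

**C1**. The functions $\ell$, $\log\pi$ and $m$ are smooth.

**C2**. For every $j$ and $t\in[0,1]$, the function $x_{-j}\mapsto\partial_j\ell(t,x_{-j})$ is not in $V_{r-1}$, where $V_0$ denotes the constants.

**C3**. The cohort records are independent and identically distributed, and independent of the survey. Also $n_c/n_s\to\kappa\in(0,\infty)$, and $\sup_B|\hat Q(B)-Q(B)|=O_p(n_s^{-1/2})$ over boxes $B$. For each smooth $g$, $\sqrt{n_s}\int g\,d(\hat Q-Q)$ converges in law to $N\{0,v(g)\}$.

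Condition C2 is the differential form of the condition in Theorem 1, and implies it. Condition C3 allows complex designs; see Han and Wellner (2021).

## 5.1 Which Means Are Estimable at the Root-$n$ Rate

Let $\mathcal N$ be the space of vectors $b=(b_1(x_1),\dots,b_p(x_p))$ of smooth functions with $\sum_jb_j\partial_j\ell\in V_r$. These are the infinitesimal rescalings that selection can imitate. The deciding condition is

$$\sum_jE_Q\{b_j(x_j)\,\partial_jm(x)\}=0\quad\text{for all }b\in\mathcal N.\tag{5.1}$$

To use it, we look for an auxiliary function $g(x)$ with

$$E_Q\{a(m-g)\}=0\ \text{ for all smooth }a\in V_r,\qquad E_Q(\partial_jg\mid x_j)=0\ \text{ for all }j.\tag{5.2}$$

The first requirement protects an estimator from errors in the weights. The second protects it from errors in the scales. Define

$$V(g)=E[\{y-g(x)\}^2/\pi(x)^2\mid s_c]+\kappa\operatorname{Var}_Q(g).$$

**Lemma 1.** *Under* **C1** *and* **C2**, *$\mathcal N$ has finite dimension, and (5.2) has a smooth solution if and only if (5.1) holds. In that case a unique smooth solution $g^*$ minimizes $V$ (proof in Appendix A.4).*

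## 5.2 The IPSW.H and AUG.H Estimators

Let $R_i$ be the vector of within-cohort ranks of $z_i$, divided by $n$. Put $k=2(p+1)$ and fix a constant $M$. A *candidate* is a pair $(t,w)$ of functions of the ranks such that:

- each $t_j$ is an increasing bijection of $[0,1]$ with $t_j'\ge1/M$;
- $\log w\in V_r$;
- each $t_j$ and $\log w$ have $C^{5k}$ norm at most $M$.

Choose a candidate $(\hat t,\hat w)$ that minimizes, to within $1/n$,

$$\sup_B\Big|\frac1n\sum_{i\in s_c}w(R_i)\,I\{t(R_i)\in B\}-\hat Q(B)\Big|.\tag{5.3}$$

This gives harmonized covariates $\hat x_i=\hat t(R_i)$ and positive pseudo-weights $\hat w_i=\hat w(R_i)$, neither of which uses the outcome. The harmonized inverse PS weighting estimator is

$$\hat\mu^{IPSW.H}=\frac{\sum_{s_c}\hat w_iy_i}{\sum_{s_c}\hat w_i}.$$

For confidence intervals, we augment it. Let $H^k$ be the Sobolev space of order $k$, and define

$$\hat V(g)=\frac1n\sum_{s_c}\hat w_i^2\{y_i-g(\hat x_i)\}^2+\frac{n_c}{n_s}\operatorname{Var}_{\hat Q}(g),$$

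$$\hat\Xi(g)=\sup_{a,b}\Big|\frac1n\sum_{s_c}\hat w_i\Big[a(\hat x_i)\{y_i-g(\hat x_i)\}-\sum_jb_j(\hat x_{ij})\,\partial_jg(\hat x_i)\Big]\Big|.$$

The supremum is over $a\in V_r$ and univariate $b_j$, each of $H^k$ norm at most one. Thus $\hat\Xi$ measures the violation of (5.2). Let $\hat g$ minimize $\hat V(g)+\sqrt n\,\hat\Xi(g)^2$ subject to $\|g\|_{H^k}\le M$. Set $\hat\mu^{AUG.H}=\hat\mu(\hat g)$, where

$$\hat\mu(g)=\frac1n\sum_{s_c}\hat w_i\{y_i-g(\hat x_i)\}+\int g\,d\hat Q.$$

**Theorem 4.** *Assume* **A1**–**A3** *and* **C1**–**C3**, *and let $M$ be sufficiently large.*

*(a) In all cases $\hat\mu^{IPSW.H}=\mu+O_p(n^{-1/3})$. If (5.1) holds, the error is $O_p(n^{-1/2})$.*

*(b) If (5.1) holds, then*

$$\hat\mu^{AUG.H}-\mu=\frac1n\sum_{s_c}\frac{y_i-g^*(x_i)}{\pi(x_i)}+\int g^*\,d(\hat Q-Q)+o_p(n^{-1/2}),\tag{5.4}$$

*so the estimator is asymptotically normal. When the survey is an independent sample from $Q$, its asymptotic variance $V(g^*)/n$ is the semiparametric efficiency bound for the model* **A1**–**A3**.

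*(c) If (5.1) fails, no estimator is root-$n$ consistent uniformly near the truth. Precisely, for every $L$ there is a sequence of laws with the same $q$, and with $\pi$ and $m$ converging to the truth with all derivatives, that has the following property. For any estimator, the larger of its probabilities of an error above $L/\sqrt n$, under the truth and under this sequence, has limit inferior at least $1/4$.*

*(Proof in Appendices A.5–A.7.)*

**Corollary 1.** *If $r\le p-1$ and $\log q_0$ is smooth, then for almost every $\psi\in\mathcal P$ the population $q\propto q_0e^\psi$ satisfies* **C2** *and has $\mathcal N=\{0\}$. Hence (5.1) holds for every smooth $m$ (proof in Appendix A.2).*

Identification and root-$n$ estimability differ. In the second example of Section 3, every constant $b$ lies in $\mathcal N$. The mean of $y=x_1$ is then identified but has no root-$n$ estimator in the sense of (c).

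## 5.3 Variance Estimation

Expansion (5.4) gives the Taylor linearization variance estimator

$$\frac1{n^2}\sum_{s_c}\hat w_i^2\{y_i-\hat g(\hat x_i)\}^2+\frac{\hat v(\hat g)}{n_s},$$

where $\hat v$ is the design-based estimator of $v$. Appendix A.6 shows that $\hat g\to g^*$ uniformly. The variance estimator is therefore consistent if $\hat v$ is a nonnegative quadratic form, is consistent for each smooth function, and satisfies $\sup_{\|g\|_\infty\le1}\hat v(g)=O_p(1)$.

# 6 DISCUSSION

A cohort and a reference survey can determine both how their measurements differ and how their members were selected. The conditions on the population in Theorem 1 and C2, and the space $\mathcal N$, involve only the survey distribution. The identification results also apply when the outcome is one of the $p$ variables that both studies record. Participation may then depend on the outcome itself.

Small departures from A3 have small effects. Suppose each $x_{ij}$ is perturbed by an arbitrary amount of at most $\epsilon$ before $\phi_j$ is applied. The discrepancy $\eta$ of Appendix A.5 is then $O_p(\epsilon+n^{-1/2})$, and under (5.1) the error of IPSW.H has the same order.

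The results have limits. The unharmonized covariates must be continuous, and each distortion must depend only on its own covariate. Categorical variables that are already harmonized can serve as strata. Theorems 2 and 3 establish identification only. The information comes from the shape of the dependence, so precision is likely to be poor for nearly normal covariates. Finally, (5.3) is a nonconvex problem, and we report no simulations. A practical algorithm and weaker smoothness conditions remain to be developed.

**REFERENCE**

Bonhomme, S., and Robin, J.-M. (2009). Consistent noisy independent component analysis. *Journal of Econometrics*, **149**, 12-25.

Carroll, R. J., Chen, X., and Hu, Y. (2010). Identification and estimation of nonlinear models using two samples with nonclassical measurement errors. *Journal of Nonparametric Statistics*, **22**, 379-399.

Chen, Y., Li, P., and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. *Journal of the American Statistical Association*, **115**, 2011-2021.

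Farahi, A., and Vashistha, R. (2026). Don't match the noise: distribution matching under unknown measurement error with an audit sample. arXiv:2611.14749.

Han, Q., and Wellner, J. A. (2021). Complex sampling designs: uniform limit theorems and applications. *Annals of Statistics*, **49**, 459-485.

Holland, P. W., and Wang, Y. J. (1987). Dependence function for continuous bivariate densities. *Communications in Statistics: Theory and Methods*, **16**, 863-876.

McCaffrey, D. F., Lockwood, J. R., and Setodji, C. M. (2013). Inverse probability weighting with error-prone covariates. *Biometrika*, **100**, 671-680.

Mosteller, F. (1968). Association and estimation in contingency tables. *Journal of the American Statistical Association*, **63**, 1-28.

Schouten, B., van den Brakel, J., Buelens, B., van der Laan, J., and Klausch, T. (2013). Disentangling mode-specific selection and measurement bias in social surveys. *Social Science Research*, **42**, 1555-1570.

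Segers, J., van den Akker, R., and Werker, B. J. M. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. *Annals of Statistics*, **42**, 1911-1940.

Sen, A., and Lahiri, P. (2024). Improving measurement error and representativeness in nonprobability surveys. arXiv:2410.18282.

Valliant, R., and Dever, J. A. (2011). Estimating propensity adjustments for volunteer web surveys. *Sociological Methods & Research*, **40**, 105-137.

van der Vaart, A. W. (1991). On differentiable functionals. *Annals of Statistics*, **19**, 178-204.

Vannieuwenhuyze, J., Loosveldt, G., and Molenberghs, G. (2010). A method for evaluating mode effects in mixed-mode surveys. *Public Opinion Quarterly*, **74**, 1027-1045.

Wang, L., Graubard, B. I., Katki, H. A., and Li, Y. (2020a). Improving external validity of epidemiologic cohort analyses: a kernel weighting approach. *Journal of the Royal Statistical Society Series A*, **183**, 1293-1311.

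Wang, L., Graubard, B. I., Katki, H. A., and Li, Y. (2020b). Efficient and robust propensity-score-based methods for population inference using epidemiologic cohorts. arXiv preprint.

Zhang, K., Schölkopf, B., Muandet, K., and Wang, Z. (2013). Domain adaptation under target and conditional shift. *Proceedings of the 30th International Conference on Machine Learning*, 819-827.

Zhao, H., Liu, M., and Wang, T. (2026). Data fusion for errors-in-variables. arXiv:2610.07048.

# APPENDIX

A continuous $f$ lies in $V_r$ if and only if all its contrasts with $|J|=r+1$ vanish. This follows from the expansion $f(x')=\sum_J\Delta_Jf(x,x')$ about a fixed $x$. A *rescaling* is a map $h=(h_1(x_1),\dots,h_p(x_p))$ whose coordinates are increasing bijections of $(0,1)$. Composition with a rescaling preserves $V_r$.

## A.1 Proof of Theorem 1

**Lemma A.1.** *Let a function $\ell$ have the form in* **A4** *and no inert interval. If $h$ is a rescaling and $\ell\circ h-\ell\in V_r$, then $h$ is the identity.*

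*Proof.* Let $D_j(t,t')$ be the supremum of $|\Delta_J\ell(x,x')|$ over sets $J\ni j$ of size $r+1$ and points with $x_j=t$, $x_j'=t'$. The $V_1$ part of $\ell$ cancels from these contrasts, and the rest is uniformly continuous. Hence $D_j(t,t')\to0$ uniformly as $|t-t'|\to0$.

By hypothesis, $\Delta_J\ell(hx,hx')=\Delta_J\ell(x,x')$. Every coordinate of $h$ is a bijection, so

$$D_j(h_jt,h_jt')=D_j(t,t').$$

Suppose $h_j(t_0)\ne t_0$, and let $I$ be the open interval between these two points. The images of $I$ under the iterates of $h_j$ are disjoint, so their lengths tend to zero. Iterating the display gives $D_j=0$ on $I\times I$. Thus $I$ is inert, a contradiction. ∎

*Sufficiency.* Let $(\phi,\pi)$ and $(\tilde\phi,\tilde\pi)$ give the same law of $z$. The ranges of $\phi_j$ and $\tilde\phi_j$ both equal the interior of the support of $z_j$. Hence $h=\tilde\phi^{-1}\circ\phi$ is a rescaling that carries $\pi q$ to $\tilde\pi q$.

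The margins of both laws are equivalent to Lebesgue measure, so each $h_j$ and its inverse are absolutely continuous. A change of variables gives

$$\log\pi+\ell-(\log\tilde\pi+\ell)\circ h=\sum_j\log h_j'(x_j)\quad\text{almost everywhere}.\tag{A.1}$$

The two-way contrasts of the left side vanish almost everywhere, and so everywhere by continuity. Therefore $\ell\circ h-\ell\in V_r$. Lemma A.1 gives $\tilde\phi=\phi$, and then $\tilde\pi=\pi$. The formula for $\mu$ follows from A1.

*Necessity.* Let covariate $j$ be inert on $I$. Choose a smooth $h_j$ with $h_j'>0$ and $h_j(t)\ge t$, which differs from the identity but only within a compact subset of $I$. Let the other coordinates of $h$ be the identity.

For each fixed $x_j$, the $r$-way contrasts of $\ell\circ h-\ell$ in the other coordinates vanish. Hence $\ell\circ h-\ell\in V_r$, and (A.1) defines a function $\tilde\pi$ that satisfies A2. Put $\tilde\phi=\phi\circ h^{-1}$. The models $(\phi,\pi,\,y=x_j)$ and $(\tilde\phi,\tilde\pi,\,y=h_j^{-1}(x_j))$ give the same observed laws, and the second has a strictly smaller mean. ∎

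## A.2 Proofs of Theorem 2 and Corollary 1

**Lemma A.2.** *Let $\Phi(\gamma,\psi)=\Phi_0(\gamma)+\Phi_1(\gamma)\psi\in\mathbb R^l$, for $\gamma$ in a subset of $\mathbb R^d$ and $\psi\in\mathcal P$. Suppose $\Phi_0$ and $\Phi_1$ are locally Lipschitz, each $\Phi_1(\gamma)$ is onto, and $l>d$. Then, for almost every $\psi$, the equation $\Phi(\gamma,\psi)=0$ has no solution.*

*Proof.* Near any $\gamma$, the equation expresses $l$ coordinates of $\psi$ as locally Lipschitz functions of $\gamma$ and the remaining coordinates. The exceptional $\psi$ thus lie in countably many Lipschitz images of subsets of a Euclidean space of dimension $\dim\mathcal P-l+d<\dim\mathcal P$. ∎

A *grid* is a product of $p$ lists, each of seven distinct values. A function on a grid has $6^p$ linearly independent $p$-way contrasts anchored at the first grid point. Note that $6^p>14p$ for $p\ge2$.

*Proof of Theorem 2.* Let $\gamma\in\mathbb R^{14p}$ describe two disjoint grids. Let $\Phi$ be the difference between the contrasts of $\log q_0+\psi$ on them. Tensor-product interpolation shows that $\psi$ can take arbitrary values on their union, so $\Phi_1$ is onto. By Lemma A.2, for almost every $\psi$, no two disjoint grids give $\ell$ the same contrasts. Fix such a $\psi$.

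Let $(S,\pi,\phi)$ and $(\tilde S,\tilde\pi,\tilde\phi)$ give the same law of $z$. The open set $S_0=\phi^{-1}\{\phi(S)\cap\tilde\phi(\tilde S)\}$ has cohort probability one. On any open box $B\subset S_0$, the map $h=\tilde\phi^{-1}\circ\phi$ carries $\pi q$ on $B$ to $\tilde\pi q$ on $h(B)$. The derivation of (A.1) applies on $B$, so the $p$-way contrasts of $\ell\circ h-\ell$ vanish there.

If some $h_j$ moved a point, a small grid in $B$ near that point would be disjoint from its image. The two grids would have equal contrasts, which is impossible. Hence $\tilde\phi^{-1}(z)=\phi^{-1}(z)$ almost surely, and the cohort law of $(x,y)$ is identified.

Its covariate density determines $S$ up to a null set, and $\pi$ on $S$. Finally, $E(y\mid x\in S)=E(y/\pi\mid s_c)/E(1/\pi\mid s_c)$. ∎

*Proof of Corollary 1.* Let $\gamma\in\mathbb R^{14p}$ list a grid and the values of $b_1,\dots,b_p$ on it, with some $b_j$ nonzero at all seven of its points. Let $\Phi$ be the contrasts of $\sum_jb_j\partial_j(\log q_0+\psi)$. By Hermite interpolation, the gradient of $\psi$ can take arbitrary values on the grid. Lemma A.2 therefore excludes every nonzero $b\in\mathcal N$ for almost every $\psi$.

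For C2, fix three values of each coordinate other than $j$, and take $\gamma=t\in[0,1]$. Let $\Phi$ be the $2^{p-1}>1$ anchored $(p-1)$-way contrasts of $\partial_j\ell(t,\cdot)$ on these values. Lemma A.2 shows that, for almost every $\psi$, they do not all vanish at any $t$. Since $r-1\le p-2$, this gives C2. ∎

## A.3 Proof of Theorem 3

For a continuous positive density $f$ on $[0,1]^p$, put $K_f(t)=\log\int e^{t^T\xi}f(\xi)\,d\xi$. Let $\nu_u$ be the law on $[0,1]$ with density proportional to $e^{u\xi}$. Then

$$K_f(t)=\sum_j\log\int_0^1e^{t_j\xi}\,d\xi+\log\int f\,d(\nu_{t_1}\otimes\dots\otimes\nu_{t_p}).$$

As $u\to\pm\infty$, $\nu_u$ tends to a point mass. So the last term is continuous on $[-\infty,\infty]^p$, and $K_f$ has the form in A4 once $\mathbb R$ is mapped onto $(0,1)$.

Also, $K_f$ is real analytic. If coordinate $j$ were inert on an interval for $r=1$, it would be inert everywhere, and $\xi_j$ would be independent of the other coordinates under $f$. Thus Lemma A.1 applies to $K_f$ whenever $f$ has no independent coordinate. Let $f_0$ be the density of $\xi$.

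*(a)* In the cohort, put $e'=e^{(c)}+\Sigma\beta$ and $x=\xi+e'$. The density of $e'$ is proportional to $\exp(\beta^Te')$ times the $N(0,\Sigma)$ density. Hence the cohort law of $(x,y)$ is the population law of $(\xi+e^{(s)},y)$ tilted by $\exp(\beta^Tx)$, and the cohort record is $\phi(x-\Sigma\beta)$. The observed laws therefore satisfy A1–A3 with $r=1$ and the same $\mu$.

Up to an element of $V_1$, the survey log density is $K_f(\Sigma^{-1}x)$, where $f\propto f_0\exp(-\xi^T\Sigma^{-1}\xi/2)$. Since $\Sigma$ is diagonal, $f$ has no independent coordinate. Theorem 1 applies.

*(b)* Let $K_s$ and $K_c$ be the cumulant generating functions of the two records. Up to elements of $V_1$, they equal $K_{f_0}(\lambda^{(s)}t)$ and $K_{f_0}(\lambda^{(c)}t+\beta)$, with products taken coordinatewise. Thus

$$K_c-K_s\circ h\in V_1,\qquad h_j(t_j)=(\lambda_j^{(c)}t_j+\beta_j)/\lambda_j^{(s)}.$$

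If another increasing affine map $\tilde h$ has this property, Lemma A.1 applied to $K_s$ and $\tilde h\circ h^{-1}$ gives $\tilde h=h$. So $\theta=-h^{-1}(0)$, which has coordinates $\beta_j/\lambda_j^{(c)}$, is identified.

The weight $\exp(-\theta^Tz)$ equals $\exp(-\beta^T\xi)$ times a factor that is independent of $(\xi,y)$. Hence $\mu=E(ye^{-\theta^Tz}\mid s_c)/E(e^{-\theta^Tz}\mid s_c)$. ∎

## A.4 Proof of Lemma 1

Inner products in this section use Lebesgue measure. Let $E_j$ denote integration over $x_j$, and let $\Pi$ be the orthogonal projection onto the square-integrable functions of order at most $r$. It is a polynomial in the $E_j$, so it preserves smoothness and is bounded in the supremum norm. Define

$$Ab=(I-\Pi)\sum_jb_j\partial_j\ell,\qquad b\in L^2[0,1]^p,$$

where $b$ is a vector of $p$ univariate functions. If $\Pi u=0$, then $(A^*u)_j=\int u\,\partial_j\ell\,dx_{-j}$.

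*Step 1: the operator $A^*A$.* Let $\Pi_j$ and $\Pi_j'$ project, in the variables $x_{-j}$, onto orders at most $r-1$ and at most $r$. Then $\Pi=\Pi_j+E_j(\Pi_j'-\Pi_j)$, so

$$(I-\Pi)(b_j\partial_j\ell)=b_j\,(I-\Pi_j)\partial_j\ell-E_j\{b_j\,(\Pi_j'-\Pi_j)\partial_j\ell\}.$$

It follows that

$$(A^*Ab)_j(t)=\rho_j(t)\,b_j(t)+\sum_l\int_0^1K_{jl}(t,t')\,b_l(t')\,dt',\tag{A.2}$$

with smooth kernels $K_{jl}$ and $\rho_j(t)=\|(I-\Pi_j)\partial_j\ell(t,\cdot)\|_2^2$. By C2, $\rho_j$ is positive on $[0,1]$.

Thus $A^*A$ is an invertible operator plus a compact one. Its kernel has finite dimension, and both $A^*A$ and $A$ have closed range. By (A.2), $b$ is smooth whenever $A^*Ab$ is. In particular, $\ker A=\mathcal N$.

*Step 2: a bound for later use.* For continuous $b$ with $b_j(0)=b_j(1)=0$ for all $j$,

$$\|b\|_\infty\le C\|Ab\|_\infty.\tag{A.3}$$

Otherwise (A.2) and the Arzelà–Ascoli theorem give a nonzero $b\in\mathcal N$ with these boundary values. Its flow $h^\tau$ consists of rescalings and satisfies

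$$\partial_\tau(\ell\circ h^\tau)=\Big(\sum_jb_j\partial_j\ell\Big)\circ h^\tau\in V_r.$$

Then $\ell\circ h^\tau-\ell\in V_r$, which contradicts Lemma A.1.

*Step 3: solving (5.2).* Put $u=q(g-m)$ and $c_j=\int q\,\partial_jm\,dx_{-j}$. The first part of (5.2) says $\Pi u=0$, which implies $\int u\,dx_{-j}=0$. Given this,

$$\int q\,\partial_jg\,dx_{-j}=c_j+\int(\partial_ju-u\,\partial_j\ell)\,dx_{-j}=c_j-(A^*u)_j.$$

So, for $g\in C^1$, (5.2) is equivalent to

$$\Pi u=0,\qquad A^*u=c.\tag{A.4}$$

A solution requires $c\perp\mathcal N$, which is (5.1). Conversely, if $c\perp\mathcal N$, then $A^*Ab=c$ has a smooth solution, and $u=Ab$ solves (A.4).

*Step 4: the minimizer.* The functional $V$ is strictly convex and coercive on $L^2$. It therefore has a unique minimizer $g^*$ on the closed affine set (A.4), and $E_Qg^*=\mu$. Since $A$ has closed range, the first-order condition is

$$(g^*-m)/\pi+\kappa(g^*-\mu)=a^*+\sum_jb_j^*\partial_j\ell,\tag{A.5}$$

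for some square-integrable $a^*=\Pi a^*$ and $b^*$. The left side equals $\omega u^*+\kappa(m-\mu)$, where $u^*=q(g^*-m)$ and $\omega=(1/\pi+\kappa)/q$.

It remains to prove smoothness. Fix $j$, and let $U$ be the range of $\Pi_j$ in $L^2(dx_{-j})$. On $U\times\mathbb R$ define $L_t(f,\beta)=f+\beta\,\partial_j\ell(t,\cdot)$. By C2, $L_t$ is bounded below uniformly in $t$. On almost every slice $x_j=t$, (A.4) and (A.5) give

$$\omega u^*=L_t\{f_t,b_j^*(t)\}+F_t,\qquad L_t^*u^*=(0,c_j(t)).$$

Here $f_t\in U$ collects the components of $a^*$ that involve $x_j$. The term $F_t$ collects its other components, $\sum_{l\ne j}b_l^*\partial_l\ell$, and $-\kappa(m-\mu)$. Hence $t\mapsto F_t$ is smooth into $L^2(dx_{-j})$.

Substituting the first equation into the second gives a linear system for $\{f_t,b_j^*(t)\}$. Its operator $L_t^*\omega^{-1}L_t$ is invertible and smooth in $t$. Therefore $b_j^*$ is smooth, and $\partial_j^du^*\in L^2$ for all $d$.

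This holds for each $j$. Extend $u^*$ by higher-order reflection, one coordinate at a time, and take Fourier transforms. This shows that $u^*$ lies in every Sobolev space. So $g^*$ and $a^*$ are smooth. ∎

## A.5 Proof of Theorem 4(a)

For a signed measure $\nu$ on the cube, let $\|\nu\|_\square=\sup_B|\nu(B)|$ over boxes. This norm is invariant under rescalings. Integration by parts in each coordinate gives

$$\|f\nu\|_\square\le C\|f\|_{C^p}\|\nu\|_\square.\tag{A.6}$$

We also use the interpolation inequality $\|f\|_{C^d}\le C\|f\|_\infty^{1-d/s}\|f\|_{C^s}^{d/s}$ for $0\le d\le s$.

*Step 1: the ranks.* Let $G_j$ be the cohort distribution function of $x_j$, which is a smooth diffeomorphism. For large $M$, the pair $(G^{-1},\,1/(\pi\circ G^{-1}))$ is a candidate. Put $\tilde x_i=G^{-1}(R_i)$. The ranks of $z$ and $x$ agree, so $\max_i|\tilde x_i-x_i|=O_p(n^{-1/2})$.

Let $P$ be the cohort law of $(x,y)$, and let $\tilde P_n$ be the empirical law of $(\tilde x_i,y_i)$. Define

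$$\eta=\sum_{l=0}^2\sup_B\big|(\tilde P_n-P)\{y^lI(x\in B)\}\big|+\|\hat Q-Q\|_\square+1/n.$$

Boxes form a Vapnik–Chervonenkis class. Replacing $x_i$ by $\tilde x_i$ affects only the points in $2p$ slabs of width $O_p(n^{-1/2})$ around the faces of $B$. Hence $\eta=O_p(n^{-1/2})$. The rest of this section is deterministic given $\eta$.

*Step 2: accuracy of the fitted candidate.* Write

$$\hat t\circ G=h=\mathrm{id}+b,\qquad\hat w\circ G=e^a/\pi,\qquad a\in V_r.$$

Then $\hat x_i=h(\tilde x_i)$ and $\hat w_i=(e^a/\pi)(\tilde x_i)$. Put $h^{-1}=\mathrm{id}+\beta$. The image of $e^aq$ under $h$ has density

$$\nu=e^{\alpha}\,q\circ(\mathrm{id}+\beta),\qquad\alpha=a\circ h^{-1}+\sum_j\log(1+\beta_j')\in V_r.$$

The functions $\alpha$, $\beta$ and $\log\nu$ are bounded in $C^{5k-1}$, uniformly over candidates.

By (A.6), the criterion (5.3) is at most $C\eta$ at the true pair, and so also at the fitted pair. A second use of (A.6) gives $\|\nu-q\|_\square\le C\eta$. Interpolation applied to the distribution function of $\nu-q$ then yields

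$$\|\nu-q\|_\infty\le C\eta^{1-p/(5k-1)}.$$

We claim that, uniformly over candidates,

$$\|\alpha\|_\infty+\|\beta\|_\infty\le C\|\nu-q\|_\infty.\tag{A.7}$$

Taylor's formula gives $(I-\Pi)\log(\nu/q)=A\beta+O(\|\beta\|_\infty^2)$. Each $\beta_j$ vanishes at 0 and 1, so (A.3) gives the bound on $\beta$ when $\|\beta\|_\infty$ is below a fixed threshold.

Above that threshold, $\|\nu-q\|_\infty$ is bounded away from zero. Otherwise a convergent subsequence would give a nonidentity rescaling $h_0$ with $\ell\circ h_0-\ell\in V_r$, contrary to Lemma A.1. The bound on $\alpha$ follows from $\alpha=\log(\nu/q)+\ell-\ell\circ(\mathrm{id}+\beta)$. This proves (A.7).

Interpolate once more, up to order $k+1$, and return to $a$ and $b$. Since $\{1-\frac{p}{5k-1}\}\{1-\frac{k+1}{5k-1}\}\ge\frac23$, we obtain

$$\|a\|_{C^k}+\|b\|_{C^k}\le C\eta^{2/3}.\tag{A.8}$$

*Step 3: the weighted mean.* Put $f_g=e^a(y-g\circ h)/\pi$, so that $\hat\mu(g)=\tilde P_nf_g+\hat Qg$. Uniformly over bounded subsets of $C^2$,

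$$Pf_g+Qg-\mu=\Lambda_g(a,b)+O(\eta^{4/3}),\qquad\Lambda_g(a,b)=E_Q\Big\{a(m-g)-\sum_jb_j\partial_jg\Big\}.\tag{A.9}$$

Taking $B$ to be the whole cube in (5.3) gives $n^{-1}\sum\hat w_i=1+O(\eta)$. With $g=0$, (A.6), (A.8) and (A.9) show that IPSW.H has error $O(\eta^{2/3})$.

Under (5.1), take $g=g^*$. Then $\Lambda_g=0$, so $\hat\mu(g^*)=\mu+O(\eta)$. The bound on (5.3), with (A.6), gives $n^{-1}\sum\hat w_ig^*(\hat x_i)-\hat Qg^*=O(\eta)$. Hence IPSW.H has error $O(\eta)$. ∎

## A.6 Proof of the Expansion in Theorem 4(b)

Let $\Xi(g)$ be the supremum of $|\Lambda_g|$ over the test functions that define $\hat\Xi$. It vanishes exactly when (5.2) holds.

The ball $\|g\|_{H^k}\le M$ is compact in $C^{p+2}$, and contains $g^*$ for large $M$. By (A.6) and (A.8), uniformly on this ball,

$$\hat V-V=o_p(1),\qquad\hat\Xi-\Xi=O_p(n^{-1/3}).$$

The objective at $g^*$ is therefore $V(g^*)+o_p(1)$. It follows that

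$$V(\hat g)\le V(g^*)+o_p(1),\qquad\Xi(\hat g)=O_p(n^{-1/4}).$$

Compactness and the uniqueness of $g^*$ now give $\hat g\to g^*$ in $C^{p+2}$, in probability.

By (A.8), $|\Lambda_{\hat g}(a,b)|=O_p(n^{-1/3})\,\Xi(\hat g)=o_p(n^{-1/2})$. So (A.9) gives

$$\hat\mu(\hat g)-\mu=(\tilde P_n-P)f_{\hat g}+(\hat Q-Q)\hat g+o_p(n^{-1/2}).$$

Put $f^*=(y-g^*)/\pi$, so that $Pf^*=0$. The difference $f_{\hat g}-f^*$ is affine in $y$, with coefficients that tend to zero in $C^p$. By (A.6), we may replace $f_{\hat g}$ by $f^*$ and $\hat g$ by $g^*$.

It remains to replace $\tilde x_i$ by $x_i$. By Taylor's formula, the change is

$$\sum_j\frac1{n^2}\sum_{i,i'}\frac{\partial_jf^*(x_i,y_i)}{G_j'(x_{ij})}\big\{I(x_{i'j}\le x_{ij})-G_j(x_{ij})\big\}+O_p(1/n).\tag{A.10}$$

The factor in braces has mean zero given record $i$, for $i'\ne i$. Moreover,

$$G_j'(x_j)\,E(\partial_jf^*\mid x_j,s_c)=-\int q\,(m-g^*)\,\partial_j\log\pi\,dx_{-j}-\int q\,\partial_jg^*\,dx_{-j}.$$

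Both integrals vanish by (5.2). For the first, note that any function of $x_j$ times $\partial_j\log\pi$ has order at most $r$. Thus (A.10) is a sum of degenerate V-statistics with bounded kernels, and is $O_p(1/n)$. This proves (5.4). Normality follows from C3. ∎

## A.7 Proofs of Efficiency and of Theorem 4(c)

Applying the true $\phi^{-1}$ to every cohort record does not change the statistical experiment. We may therefore take the true $\phi$ to be the identity. Choose:

- a smooth $s_0$ with $E_Qs_0=0$;
- a bounded $s_1(x,y)$ with $E(s_1\mid x)=0$;
- a smooth $a\in V_r$;
- smooth functions $b_j$ with compact support in $(0,1)$.

For small $\epsilon$, put $q_\epsilon=q(1+\epsilon s_0)$ and $\phi_\epsilon^{-1}=\mathrm{id}+\epsilon b$. Give the cohort record $z$ a density proportional to

$$\pi(z)\,e^{\epsilon a(z)}\,q_\epsilon\{z+\epsilon b(z)\},$$

and multiply the conditional law of $y$ given $z$ by $1+\epsilon s_1$. The log participation rate at $x=z+\epsilon b(z)$ is then $\log\pi+\epsilon a-\sum_j\log(1+\epsilon b_j')$, evaluated at $z$, plus a constant. So this submodel satisfies A1–A3.

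Its survey score is $s_0$. Its cohort score $S_c$ is the centered version of $s_1+s_0+a+\sum_jb_j\partial_j\ell$. The derivative of the target is

$$\dot\mu=E(ys_1)+E_Q(ms_0)-\sum_j\int_0^1b_jc_j,\tag{A.11}$$

where $E$ refers to the population.

*Efficiency.* By (A.4), expression (A.11) equals $P(f^*S_c)+E_Q(g^*s_0)$. Take

$$s_1=(y-m)/\pi,\qquad s_0=\kappa(g^*-\mu),\qquad a=-a^*,$$

and let $b\to-b^*$ in $L^2$. By (A.5), $S_c\to f^*$ in $L^2(P)$. Both $\dot\mu$ and the information per cohort member, $PS_c^2+\kappa^{-1}E_Qs_0^2$, tend to $V(g^*)$.

The Cramér–Rao bounds of these submodels therefore tend to $V(g^*)/n$. By the convolution theorem, no regular estimator has a smaller asymptotic variance. Expansion (5.4) attains this value. ∎

*Proof of (c).* Choose $b^0\in\mathcal N$ with $\sum_j\int b_j^0c_j\ne0$. Take $s_0=s_1=0$ and $a=-\sum_jb_j^0\partial_j\ell\in V_r$, and let $b\to b^0$ in $L^2$. The survey law is unchanged. The information $\mathcal I=PS_c^2$ tends to zero, while $\dot\mu$ tends to a nonzero limit.

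Given $L$, we can therefore fix $b$ and $\tau>0$ with $\tau|\dot\mu|>2L$ and $\tau^2\mathcal I\le1$. Consider the laws at $\epsilon=0$ and $\epsilon=\tau/\sqrt n$. For large $n$, their means differ by more than $2L/\sqrt n$.

The Kullback–Leibler divergence between the two laws of the data tends to $\tau^2\mathcal I/2$. By Pinsker's inequality, their total variation distance is at most $1/2+o(1)$. For any estimator, the two probabilities of an error above $L/\sqrt n$ thus sum to at least $1/2-o(1)$. ∎
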